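\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\ve{\varepsilon}
\def\h{\hfill\square}
\newcommand{\R}{\mathbb R}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf COMPACT SETS WITHOUT SMALLEST ENCLOSING BALLS:\\
THE GENERALIZED SYLVESTER PROBLEM AND THE SPACE $c_0$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} The generalized Sylvester problem includes
the search for a smallest homothet of a bounded convex body $F$ that encloses
a given set. It always has a solution in a reflexive space. We determine the
Banach spaces in which existence can fail completely: a nonzero space contains
$c_0$ if and only if, for some $F$, no compact set with more than one point
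has a smallest enclosing homothet. A separable space of dimension at least two
contains $c_0$ if and only if, for some equivalent norm, every Chebyshev center
of a compact set is the midpoint of two of its farthest points. In a nonzero
space of finite cotype, every $F$ is the smallest enclosing homothet of a
compact set of finite box dimension. In contrast, no bound on the covering
numbers of such a set is valid in all spaces without $c_0$.

\medskip\noindent{\bf Key words.} Generalized Sylvester problem, generalized
Fermat-Torricelli problem, Chebyshev center, Minkowski function, the space
$c_0$, covering numbers}

\section{Introduction and Problem Formulation}

In 1857, Sylvester \cite{syl} asked for the least circle containing finitely
many given points of the plane. Two centuries earlier, Fermat had proposed to
minimize the total distance to three given points, and Torricelli had found the
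answer. Nam and Hoang \cite{nh} extended both problems to normed spaces, with
sets in place of the points and a convex body, not necessarily symmetric, in
place of the disc. They proved that optimal solutions exist under compactness
or reflexivity assumptions. We ask how much of this conclusion remains when the
space is not reflexive and the center is unconstrained.

Let $X$ be a real Banach space. By a \emph{body} we mean a closed, bounded,
convex set $F\subset X$ with $0\in\mbox{int}\,F$. Its Minkowski function is
$\rho_F(x):=\inf\{t>0:x\in tF\}$. The \emph{maximal} and \emph{minimal time
functions} of a nonempty compact set $Q$ are
\begin{equation*}
C_F(x;Q):=\max_{q\in Q}\rho_F(q-x)\quad\mbox{and}\quad
T_F(x;Q):=\min_{q\in Q}\rho_F(q-x).
\end{equation*}
For target sets $\Omega_i$, $i\in I$, and $\Theta_j$, $j\in J$, the
unconstrained \emph{generalized Sylvester problem} and \emph{generalized
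Fermat-Torricelli problem} of \cite{nh} are
\begin{align}
&\mbox{minimize }\ \mathcal G(x):=\max\{C_F(x;\Omega_i),T_F(x;\Theta_j):
i\in I,\ j\in J\},\quad x\in X,\label{op}\\
&\mbox{minimize }\ \mathcal H(x):=\sum_{i\in I}C_F(x;\Omega_i)
+\sum_{j\in J}T_F(x;\Theta_j),\quad x\in X.\label{hr}
\end{align}
A minimizer $x$ of $C_F(\cdot\,;\Omega)$ is called an \emph{$F$-center} of
$\Omega$. It gives a smallest \emph{extended ball} $x+rF$ containing $\Omega$.
If $F$ is symmetric, that is, $F=-F$, then $\rho_F$ is an equivalent norm and
$F$-centers are Chebyshev centers. In this case we call $x$ a \emph{trivial
center} if
\begin{equation*}
x=\frac{a+b}2\quad\mbox{and}\quad\rho_F(a-x)=C_F(x;\Omega)
\quad\mbox{for some }a,b\in\Omega.
\end{equation*}
By the triangle inequality, such a point is a center whatever the norm is.

In a reflexive space, (\ref{op}) and (\ref{hr}) always have optimal solutions
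\cite[Section 2]{nh}; see \cite{hc} for a recent existence result of the same
type. Konyagin \cite{kon} showed that every nonreflexive space has an equivalent
norm for which some three-point set has no center. Vesel\'y \cite{v1} proved
that such norms are dense, and he described in \cite{v2} the hyperplanes of
$c_0$ in which all finite sets have centers. These results produce individual
instances without a solution. We study when \emph{every} compact instance can
be without a solution, apart from the trivial ones. For nearest points, a
failure of this kind occurs for the convex bodies of Edelstein and Thompson
\cite{et} and for the norms of Read \cite{read}, both in $c_0$. Read's
construction was extended to all separable spaces containing $c_0$ in
\cite{klmw} and was sharpened in \cite{mar}.

To measure the size of a compact set $Q$, let $N(Q,\ve)$ be the least
cardinality of a subset of $Q$ that comes within $\ve$ of every point of $Q$.
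The \emph{upper box dimension} of $Q$ is
$\limsup_{\ve\to0}\log N(Q,\ve)/\log(1/\ve)$.

In Section 2 we show that if $X$ does not contain $c_0$, then every body is the
smallest extended ball enclosing some compact set. If $X$ has finite cotype,
this set can be taken of finite upper box dimension. We also show that the
compact sets having centers are dense for all equivalent norms only if $X$ is
reflexive. Section 3 gives the converse: if $X$ contains $c_0$, then for some
$F$ no compact set with more than one point has an $F$-center. If $X$ is also
separable, then for some symmetric $F$ all centers of compact sets are trivial.
In Section 4 we prescribe an arbitrary function $\nu$ and construct a separable
space without $c_0$ in which both failures occur for all compact sets with
$N(Q,\ve)\le\nu(\ve)$ for small $\ve$.

The following \emph{standing assumptions} are in force:\\[1ex]
{\em $X\ne\{0\}$ is a real Banach space; $I$ and $J$ are finite and not both
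empty; all target sets are nonempty and compact; and ``$X$ contains $c_0$''
means that a subspace of $X$ is isomorphic to $c_0$.}

\section{Spaces without $c_0$: the Existence of Optimal Solutions}

We use the following theorem of Bessaga and Pe\l czy\'nski \cite{bp}: if $X$
does not contain $c_0$ and the sums $\sum_{k\le l}\pm h_k$ are bounded over all
$l$ and all signs, then $\sum_kh_k$ converges. Recall that $X$ has
\emph{cotype} $q<\infty$ with constant $C$ if
$(\sum_k\|x_k\|^q)^{1/q}\le C\,\mathbb E\|\sum_ks_kx_k\|$ for all finite
sequences $(x_k)$, where the $s_k$ are independent uniform signs.

The first lemma is proved by repeated symmetrization. The idea that
symmetrization produces sets of small diameter in the absence of $c_0$ is taken
from P\'erez and Raja \cite{pr}.

\begin{Lemma}\label{lock}
Suppose $X$ does not contain $c_0$, and let $D\subset X$ be nonempty, closed,
bounded, and convex. Then there is a compact set $\Omega\subset D$, symmetric
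about a point $z\in D$, such that
\begin{equation}\label{locked}
\Omega+y\subset D\ \Longrightarrow\ y=0.
\end{equation}
If $X$ has cotype $q$ with constant $C$, then $\Omega$ can be chosen with upper
box dimension at most $\lceil(4C)^q\rceil$.
\end{Lemma}
{\bf Proof:} Put $D_0:=D$, and write $d_k$ for the diameter of $D_k$. Given
$D_{k-1}$, choose $u,v\in D_{k-1}$ with $\|u-v\|\ge d_{k-1}/2$, and set
\begin{equation*}
h_k:=(u-v)/2,\qquad D_k:=\{x:x+h_k\in D_{k-1},\ x-h_k\in D_{k-1}\}.
\end{equation*}
Then $D_k$ is a closed convex subset of $D_{k-1}$ that contains $(u+v)/2$. For
$l>k$, a point $x$ belongs to $D_l$ if and only if
$x+\sum_{i=k+1}^ls_ih_i\in D_k$ for all signs $s_i$. Hence
\begin{equation}\label{sums}
\|h_k\|\ge d_{k-1}/4\quad\mbox{and}\quad
\Big\|\sum_{i=k+1}^ls_ih_i\Big\|\le d_k/2.
\end{equation}
The Bessaga-Pe\l czy\'nski theorem gives $h_k\to0$, so $d_k\to0$. Thus
$\bigcap_kD_k$ is a single point $z$, and $\sum_is_ih_i$ converges uniformly in
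the signs. The set
\begin{equation*}
\Omega:=\Big\{z+\sum_{i=1}^\infty s_ih_i:s_i=\pm1\Big\}
\end{equation*}
is therefore compact, symmetric about $z$, and contained in $D$.

Let $\Omega+y\subset D$. Average two points of $\Omega+y$ whose signs agree up
to the index $k$ and are opposite afterwards. This gives
$z+y+\sum_{i\le k}s_ih_i\in D$ for all signs. So $z+y\in D_k$ for every $k$,
and $y=0$.

Under the cotype assumption, put $m:=\lceil(4C)^q\rceil$. Applying
(\ref{sums}) to $h_{k+1},\ldots,h_{k+m}$, we get
$m^{1/q}d_{k+m}/4\le Cd_k/2$, and hence $d_{k+m}\le d_k/2$. Since $\Omega$ is a
union of $2^{nm}$ sets of diameter at most $d_{nm}\le2^{-n}d_0$, its upper box
dimension is at most $m$. $\h$

\begin{Theorem}\label{exist}
Suppose $X$ does not contain $c_0$, and let $F$ be a body.\\[1ex]
{\rm(i)} There is a compact set $\Omega$ with more than one point for which $F$
is the unique smallest enclosing extended ball.\\
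{\rm(ii)} If $F$ is symmetric and $\dim X\ge2$, there is a compact set $\Omega$
with an $F$-center that is not the midpoint of any two points of
$\Omega$.\\[1ex]
If $X$ has cotype $q$ with constant $C$, then in both cases $\Omega$ can be
chosen with upper box dimension at most $\lceil(4C)^q\rceil$.
\end{Theorem}
{\bf Proof:} (i) Apply Lemma \ref{lock} with $D=F$. Suppose
$\Omega\subset x+tF$ with $0\le t\le1$. Then $\Omega-x+(1-t)F\subset F$, so
(\ref{locked}) forces $x=0$ and $t=1$. In particular, $\Omega$ is not a
singleton.

(ii) Take $g\in X^*$ with $\sup_Fg=1$. For $0<t<1$, apply Lemma \ref{lock} to
$F\cap\{g=t\}$ to obtain a set $\Omega_t$ symmetric about a point $z_t$. We
claim that
\begin{equation}\label{half}
C_F(y;\Omega_t)\ge1\quad\mbox{whenever }g(y)\le0.
\end{equation}
Indeed, $\Omega_t-2z_t=-\Omega_t\subset F$, so $C_F(2z_t;\Omega_t)\le1$, while
$g(2z_t)>0$. If (\ref{half}) failed at $y$, convexity would give a point
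$y'\in[y,2z_t)$ with $g(y')=0$ and $C_F(y';\Omega_t)<1$. Then
$\Omega_t-y'+w\subset F\cap\{g=t\}$ for all small $w\in\ker g$. Since
$\ker g\ne\{0\}$, this contradicts (\ref{locked}).

Put $\Omega:=\Omega_{1/3}\cup(-\Omega_{2/3})\subset F$. By (\ref{half}) and
symmetry, $C_F(y;\Omega)\ge1$ for every $y$, so $0$ is an $F$-center. At
midpoints of pairs from $\Omega$, the functional $g$ takes only the values
$1/3$, $-1/6$, and $-2/3$. None of these midpoints is $0$.

The dimension bound follows in both cases from Lemma \ref{lock}. $\h$

\medskip
The sets having centers need not be dense. The next result shows that
Konyagin's example \cite{kon} can be made stable under perturbations of the
target set. A related use of James sequences to build convex functions appears
in \cite{hkvz}.

\begin{Proposition}\label{open}
If $X$ is not reflexive, there are a symmetric body $F$ and a three-point set
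$\Delta$ such that no compact set sufficiently close to $\Delta$ in the
Hausdorff metric has an $F$-center.
\end{Proposition}
{\bf Proof:} Identify $X$ with $Y\times P$, where
$P:=\{u\in\R^3:u_1+u_2+u_3=0\}$ and $Y$ is nonreflexive. By a theorem of James
\cite{jam}, there are $\beta\in(0,1)$ and vectors $y_n\in Y$ with
$\|y_n\|\le1$ such that, with $K_n:=\mbox{conv}\{y_k:k\ge n\}$, the distance
from $\mbox{conv}\{y_1,\ldots,y_n\}$ to $K_{n+1}$ is at least $\beta$ for all
$n$. If $d(y;K_1)<\beta/2$, it follows that $d(y;K_n)>\beta/2$ for large $n$.
Hence the continuous convex function
\begin{equation*}
\varphi(y):=\frac1{16}\sum_{n=1}^\infty2^{-n}\max\{d(y;K_n)-\beta/4,\,0\}
\end{equation*}
is strictly positive on $Y$. Moreover, $\varphi(y)\le3/16$ if $\|y\|\le2$, and
$\varphi(y)\le2^{-n}$ if $\|y-y_n\|\le\beta/4$. Define
\begin{equation*}
F:=\{(y,u):\|y\|\le2,\ -1+\varphi(-y)\le u_i\le1-\varphi(y)
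\mbox{ for }i=1,2,3\}.
\end{equation*}
Let $\Delta$ consist of the points $(0,u)$, where $u$ is a permutation of
$(1,-1/2,-1/2)$.

For a compact set $\Omega$, let $m_i$ be the maximum of $u_i$ on $\Omega$. Put
$r:=(m_1+m_2+m_3)/3$ and $w:=(m_i-r)_{i=1}^3\in P$. If $\Omega$ is close enough
to $\Delta$, then it is not a singleton, $r>0$, and every $(y,u)\in\Omega$
satisfies
\begin{equation*}
\|y\|\le\beta r/4\quad\mbox{and}\quad-3r/4\le u_i-w_i\le r.
\end{equation*}
For every $t>r$, this gives $\Omega\subset(-ty_n,w)+tF$ when $n$ is large. On
the other hand, suppose $\Omega\subset(y,v)+tF$. Then $t>0$, and the positivity
of $\varphi$ gives $m_i-v_i<t$ for each $i$. Summing over $i$ yields $r<t$. So
the infimum of $C_F(\cdot\,;\Omega)$ equals $r$ and is not attained. $\h$

\section{Spaces Containing $c_0$: the Nonexistence of Optimal Solutions}

We say that a body $F$ has \emph{property} (N) \emph{on} a compact set $Q$ if
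the following hold for every choice of target sets contained in $Q$:\\[1ex]
(N1) A point $x$ solves (\ref{op}) only if $\mathcal G(x)=0$.\\
(N2) A point $x$ solves (\ref{hr}) only if $x\in\Theta_j$ for some $j\in J$ or
$\Omega_i=\{x\}$ for some $i\in I$.\\[1ex]
In particular, no compact subset of $Q$ with more than one point then has an
$F$-center.

A vector $h$ is a \emph{descent vector} for a set $A$ if
$\rho_F(a-h)<\rho_F(a)$ for all $a\in A$. By convexity, $sh$ is then a descent
vector for $0<s\le1$. We say that $A$ has \emph{no opposite pairs} if
$0\notin[a,b]$ for all $a,b\in A$. This includes the condition $0\notin A$.

\begin{Lemma}\label{descent}
Let $F$ be a body and let $Q$ be nonempty and compact. Let $\mathcal A$ be the
family of nonempty compact subsets of translates of $Q$.\\[1ex]
{\rm(i)} If every $A\in\mathcal A$ with $0\notin A$ has a descent vector, then
$F$ has property {\rm(N)} on $Q$.\\
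{\rm(ii)} If $F$ is symmetric and every $A\in\mathcal A$ with no opposite pairs
has a descent vector, then every $F$-center of $Q$ is trivial.
\end{Lemma}
{\bf Proof:} (i) Fix $x$ with $\mathcal G(x)>0$. Let $2\kappa$ be the least
positive number among the terms $C_F(x;\Omega_i)$ and $T_F(x;\Theta_j)$. Take a
descent vector $h$ for
\begin{equation*}
\{q-x:q\in Q,\ \rho_F(q-x)\ge\kappa\}
\end{equation*}
with $\rho_F(-h)<\kappa$. The remaining points $q\in Q$ satisfy
$\rho_F(q-x-h)<2\kappa$. Since all maxima and minima are attained, passing from
$x$ to $x+h$ strictly decreases each positive term, and each zero term stays
below $\kappa$. Thus $\mathcal G(x+h)<\mathcal G(x)$, which proves (N1). If no
term vanishes at $x$, then also $\mathcal H(x+h)<\mathcal H(x)$, which proves
(N2).

(ii) Suppose $x$ is a center that is not trivial. Then $r:=C_F(x;Q)>0$. For
$\kappa\ge0$, put
$A_\kappa:=\{q-x:q\in Q,\ \rho_F(q-x)\ge r-\kappa\}$. If $0\in[a,b]$ with
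$a,b\in A_0$, then $b=-a$, and $x$ would be trivial. So $A_0$ has no opposite
pairs. By compactness, the same holds for $A_\kappa$ with some $\kappa>0$. A
descent vector $h$ for $A_\kappa$ with $\rho_F(h)<\kappa$ gives
$C_F(x+h;Q)<r$, a contradiction. $\h$

\medskip
We will obtain descent vectors from directions along which the norm is flat. A
\emph{frame} on $X$ consists of linear operators $T_j$ from $X$ into Euclidean
spaces $(\R^{d_j},|\cdot|)$ and functionals $f_j\in X^*$, for $j\ge1$, such
that $\|T_j\|\le1$, $\|f_j\|\le1$, the kernels of the $T_j$ decrease to
$\{0\}$, and $f_j(x)\to0$ for every $x$. Given a frame, we call a nonempty
compact set $A\subset X\setminus\{0\}$ \emph{movable} if there are $\delta>0$
and a bounded sequence $(h^j)$ in $X$ such that, for all large $j$,
\begin{equation}\label{mov}
\begin{gathered}
T_jh^j=0,\qquad f_i(h^j)=0\mbox{ for }i<j,\qquad f_j(h^j)=\delta,\\
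\|a-h^j\|\le\|a\|\mbox{ for all }a\in A.
\end{gathered}
\end{equation}
In the next lemma we add to the norm a rapidly decreasing series, one term of
which dominates the change along $h^j$. This device is due to Read \cite{read}.

\begin{Lemma}\label{tilt}
Given a frame on $X$, there are a strictly convex body $F_1$ and a symmetric
body $F_2$ with the following properties. Every movable set has a descent
vector with respect to $F_1$. Every movable set with no opposite pairs has a
descent vector with respect to $F_2$.
\end{Lemma}
{\bf Proof:} Put $r_j:=1/(j+1)!$, so that $\sum_jr_j<1$ and
$\sum_{i>j}r_i=o(r_j)$. The function
\begin{equation*}
\rho_1(x):=\|x\|+\sum_{j=1}^\infty r_j\big(|T_jx|+f_j(x)\big)
\end{equation*}
is sublinear and lies between two positive multiples of the norm. Hence it is
the Minkowski function of a body $F_1$. If $\rho_1(x)=\rho_1(y)=1$ and
$\rho_1(x+y)=2$, then $|T_j(x+y)|=|T_jx|+|T_jy|$ for all $j$. For large $j$,
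the operator $T_j$ is injective on the span of $x$ and $y$. So $x$ is a
positive multiple of $y$, and $x=y$. Thus $F_1$ is strictly convex. If $A$ is
movable and $j$ is large, then (\ref{mov}) gives
\begin{equation*}
\rho_1(a-h^j)-\rho_1(a)\le-r_j\delta+2\|h^j\|\sum_{i>j}r_i<0
\quad\mbox{for all }a\in A.
\end{equation*}

To construct $F_2$, let $S_m$ be the unit sphere of $\R^{d_m}$. For each $m$,
fix a countable uniformly dense subset of the odd continuous functions
$\omega:S_m\to[-1,1]$. Arrange the resulting pairs $(m,\omega)$ in a sequence
$(m_j,\omega_j)$ in which $m_j\le j$ and each pair occurs infinitely often.
Define
\begin{equation*}
q_j(x):=\max_{v\in S_{m_j}}\big[\langle v,T_{m_j}x\rangle
+\omega_j(v)f_j(x)\big],\qquad
\rho_2(x):=\|x\|+\sum_{j=1}^\infty r_jq_j(x).
\end{equation*}
Since $\omega_j$ is odd, $q_j$ is a seminorm, and $q_j\le2\|\cdot\|$. So
$\rho_2$ is an equivalent norm. Let $F_2$ be its unit ball.

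Let $A$ be movable with no opposite pairs. The compact set
$\bigcup_{a,b\in A}[a,b]$ misses $0$, so it misses $\ker T_m$ for some $m$.
The compact set $V:=\{T_ma/|T_ma|:a\in A\}$ is then disjoint from $-V$. Take a
closed neighborhood $U$ of $V$ in $S_m$ with $U\cap(-U)=\emptyset$. The
function
\begin{equation*}
v\mapsto\frac{d(v;-U)-d(v;U)}{d(v;-U)+d(v;U)}
\end{equation*}
is odd, continuous, and equal to $1$ on $U$. Hence one of the chosen functions
$\omega$ satisfies $\omega\ge1/2$ on $U$. By compactness, there is
$\eta\in(0,\delta]$ such that
\begin{equation*}
\langle v,T_ma\rangle\le|T_ma|-2\eta
\quad\mbox{for all }a\in A\mbox{ and }v\in S_m\setminus U.
\end{equation*}
Take a large $j$ with $(m_j,\omega_j)=(m,\omega)$. Since $f_j\to0$ uniformly on
$A$, we may assume that $|f_j|\le\eta/8$ on $A$. Put $h:=(\eta/\delta)h^j$.
For $a\in A$, we have $T_m(a-h)=T_ma$ and
$-9\eta/8\le f_j(a-h)\le-7\eta/8$. Treating $v\in U$ and $v\notin U$
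separately, we obtain
\begin{equation*}
q_j(a-h)\le|T_ma|-7\eta/16,\quad\mbox{whereas}\quad
q_j(a)\ge|T_ma|-\eta/8.
\end{equation*}
Also, $q_i(a-h)=q_i(a)$ for $i<j$, and $\|a-h\|\le\|a\|$ by convexity. Therefore
\begin{equation*}
\rho_2(a-h)-\rho_2(a)\le-\frac{5\eta}{16}r_j+2\|h^j\|\sum_{i>j}r_i
\quad\mbox{for all }a\in A.
\end{equation*}
The right-hand side is negative when $j$ is large enough. $\h$

\begin{Theorem}\label{nonexist}
Suppose $X$ contains $c_0$.\\[1ex]
{\rm(i)} There is a body that has property {\rm(N)} on every compact set.\\
{\rm(ii)} If $X$ is separable, this body can be chosen strictly convex, and
there is also a symmetric body for which all centers of compact sets are
trivial.
\end{Theorem}
{\bf Proof:} (i) Let $(e_j)$ be equivalent to the unit vector basis of $c_0$,
and let $E$ be its closed span. Extend the coordinate functionals to
$f_j\in X^*$ with $\|f_j\|\le M$. Then
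\begin{equation*}
p(x):=\max\Big\{\sup_j|f_j(x)|,\ 3M\,d(x;E)\Big\}
\end{equation*}
is an equivalent norm, because its first term is an equivalent norm on $E$ and
its second term controls the distance to $E$. Moreover,
$\limsup_j|f_j(x)|\le M\,d(x;E)\le p(x)/3$. Define $F$ by
\begin{equation*}
\rho_F(x):=p(x)+\sum_{j=1}^\infty2^{-j-1}f_j(x).
\end{equation*}
Let $A$ be nonempty and compact with $0\notin A$, and put
$\delta:=\frac12\min_Ap$. By equicontinuity, there is $j$ such that
$|f_j(a)|\le p(a)/2$ for all $a\in A$. Then $p(a-\delta e_j)\le p(a)$, and hence
$\rho_F(a-\delta e_j)\le\rho_F(a)-2^{-j-1}\delta$ for all $a\in A$. Now apply
Lemma \ref{descent}(i).

(ii) By Sobczyk's theorem \cite{sob}, a copy of $c_0$ in a separable space is
complemented. So we may assume that $X=c_0\times Y$ with the maximum norm.
Choose functionals $y_i^*$ of norm at most one that separate the points of $Y$.
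The formulas
\begin{equation*}
f_j(u,y):=u_j,\qquad
T_j(u,y):=\frac1{2j}\big(u_1,\ldots,u_{j-1},y_1^*(y),\ldots,y_j^*(y)\big)
\end{equation*}
define a frame. Let $A$ be nonempty and compact with $0\notin A$, and put
$\delta:=\frac12\min_{a\in A}\|a\|$. For large $j$ we have $|f_j|\le\delta$ on
$A$, so (\ref{mov}) holds with $h^j:=(\delta e_j,0)$. Thus $A$ is movable, and
Lemmas \ref{tilt} and \ref{descent} apply. $\h$

\medskip
Theorems \ref{exist} and \ref{nonexist} together give our characterization.

\begin{Corollary}\label{main}
The following are equivalent:\\[1ex]
{\rm(a)} $X$ contains $c_0$.\\
{\rm(b)} For some body $F$, no compact set with more than one point has an
$F$-center.\\[1ex]
If $X$ is separable and $\dim X\ge2$, they are also equivalent to:\\[1ex]
{\rm(c)} For some equivalent norm, every Chebyshev center of a compact set is
trivial.
\end{Corollary}

\section{Spaces without $c_0$: a Lower Bound on the Size of Target Sets}

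We now show that the compact sets in Theorem \ref{exist} cannot be required to
satisfy any prescribed bound on their covering numbers. Fix a function
$\nu:(0,1)\to[1,\infty)$. For $n\ge1$, put
\begin{equation*}
b_n:=4^n,\qquad\nu_n:=\nu(8^{-n}),\qquad k_n:=\lceil4b_n^4\nu_n\rceil.
\end{equation*}
We start from a $c_0$-sum of finite-dimensional spaces and strengthen its norm
by functionals made of a martingale part and a drift part. The martingale part
removes all copies of $c_0$. The drift part lets us keep flat directions for
sets with few points at each scale.

We define finite sets $\Gamma_1,\Gamma_2,\ldots$ by induction. A \emph{word} of
\emph{level} $n$ and \emph{length} $|\sigma|=l$, where $0\le l\le k_n$, is a
list
\begin{equation*}
\sigma=\big(n;(i_1,\psi_1,s_1),\ldots,(i_l,\psi_l,s_l)\big)
\end{equation*}
with \emph{indices} $n\le i_1<\cdots<i_l$, functions
$\psi_r:\Gamma_{i_r}\to\{\pm1\}$, and \emph{signs} $s_r=\pm1$. We write
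$\tau\preceq\sigma$ if $\tau$ is an initial segment of $\sigma$ of the same
level, possibly $\sigma$ itself. Two words are \emph{similar} if they differ
only in their signs.

Let $W_i$ be the set of words of any level $n\le i$ whose length is less than
$k_n$ and whose indices are less than $i$. This set is finite and involves only
$\Gamma_1,\ldots,\Gamma_{i-1}$. Call $\theta:W_i\to\{0,1\}$ \emph{admissible}
if it equals $1$ on at least half of each similarity class. Define
\begin{equation*}
\Gamma_i:=\{\gamma=(\theta,\zeta):\theta\mbox{ is admissible},\
\zeta:W_i\to\{\pm1\}\}.
\end{equation*}
Let $Z$ be the space of sequences $x=(x_i)$ of \emph{blocks}
$x_i\in\ell_1(\Gamma_i)$ with $\|x_i\|_1\to0$, normed by
$\|x\|_0:=\max_i\|x_i\|_1$.

To each word we attach a functional $\Phi_\sigma=M_\sigma+R_\sigma$ on $Z$.
Both parts vanish if $|\sigma|=0$. If $\sigma\in W_i$ has level $n$ and
$\sigma'$ is obtained by appending $(i,\psi,s)$ to it, put
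\begin{align*}
M_{\sigma'}(x)&:=M_\sigma(x)+\frac{b_ns}{k_n}
\sum_{\gamma=(\theta,\zeta)\in\Gamma_i}x_i(\gamma)\psi(\gamma)\theta(\sigma),\\
R_{\sigma'}(x)&:=R_\sigma(x)+\frac1{k_n}
\sum_{\gamma=(\theta,\zeta)\in\Gamma_i}x_i(\gamma)\zeta(\sigma).
\end{align*}
These functionals depend only on the blocks whose indices occur in the word.
For such a step, and for every word $\tau$ of level $n$,
\begin{equation}\label{step}
|\Phi_{\sigma'}(x)-\Phi_\sigma(x)|\le\frac{2b_n}{k_n}\|x_i\|_1,\qquad
|\Phi_\tau(x)|\le2b_n\|x\|_0,\qquad|R_\tau(x)|\le\|x\|_0.
\end{equation}
Fix $x$ with $\|x\|_0\le1$, and choose $\sigma$ uniformly at random from a
similarity class of level $n$. The numbers $M_\tau(x)$, $\tau\preceq\sigma$,
form a martingale with at most $k_n$ increments, each bounded by $b_n/k_n$.
Kolmogorov's maximal inequality for martingales gives
\begin{equation}\label{doob}
\mathbb P\Big(\max_{\tau\preceq\sigma}|M_\tau(x)|>\lambda\Big)
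\le\frac{b_n^2}{k_n\lambda^2}\quad\mbox{for all }\lambda>0.
\end{equation}
Give a word of level $n$ the weight $w_\sigma:=1-|\sigma|/(2k_n)\in[1/2,1]$,
and define
\begin{gather*}
p_n(x):=\max\Big\{9\|x\|_0,\ \sup_{\sigma\ \text{of level}\ n}
w_\sigma|\Phi_\sigma(x)|\Big\},\\
\|x\|:=\sum_{n=1}^\infty2^{-n}p_n(x),\qquad X_\nu:=\{x\in Z:\|x\|<\infty\}.
\end{gather*}

\begin{Lemma}\label{free}
$X_\nu$ is a separable Banach space that does not contain $c_0$.
\end{Lemma}
{\bf Proof:} By (\ref{step}), each $p_n$ is an equivalent norm on $Z$. The
space $X_\nu$ is the diagonal of the $\ell_1$-sum of the spaces
$(Z,2^{-n}p_n)$. The diagonal is closed, so $X_\nu$ is complete. It contains
every finitely supported $x$, since $p_n(x)=9\|x\|_0$ for large $n$.

Let $P_j$ keep the first $j$ blocks. Then $\Phi_\sigma(P_jx)=\Phi_\tau(x)$ for
some $\tau\preceq\sigma$, and so $p_n(P_jx)\le p_n(x)$. By dominated
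convergence, $P_jx\to x$ in $X_\nu$. This proves separability.

Suppose $(u^m)$ is equivalent in $X_\nu$ to the unit vector basis of $c_0$. If
$\|u^m\|_0\to0$, then $p_n(u^m)\to0$ for each $n$. A subsequence is then a
small perturbation of a disjointly supported sequence in the $\ell_1$-sum. It
is equivalent to the basis of $\ell_1$, which is impossible. So we may assume
that $\|u^m\|_0\ge\alpha>0$ for all $m$.

Since $(u^m)$ is weakly null, $\|u^m_i\|_1\to0$ as $m\to\infty$ for each $i$.
Fix $n$ and write $k:=k_n$. We can select, one after another, distinct terms
$v^1,\ldots,v^k$ of $(u^m)$ and indices $n\le i_1<\cdots<i_k$ such that
\begin{equation*}
\|v^l_{i_l}\|_1\ge\alpha\quad\mbox{and}\quad
\|v^r_{i_l}\|_1\le\alpha/(8k)\mbox{ for }r\ne l.
\end{equation*}
Let $y^l$ be the vector that keeps only the block $i_l$ of $v^l$. Choose
$\psi_l$ with $\psi_l(\gamma)v^l_{i_l}(\gamma)=|v^l_{i_l}(\gamma)|$. Let
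$\sigma$ be the word of level $n$ with entries $(i_l,\psi_l,s_l)$, where the
signs are independent and uniform, and let $\sigma_l$ be its initial segment of
length $l$. For each $(\theta,\zeta)\in\Gamma_{i_l}$, we have
$\mathbb E\,\theta(\sigma_{l-1})\ge1/2$ and
$\mathbb E\,s_l\zeta(\sigma_{l-1})=0$. Therefore
\begin{equation*}
\mathbb E\,\Phi_\sigma\Big(\sum_{l=1}^ks_ly^l\Big)\ge\frac{b_n\alpha}2.
\end{equation*}
By (\ref{step}), replacing all the $y^l$ by the $v^l$ changes the value of
$\Phi_\sigma$ by at most $b_n\alpha/4$. Hence, for some signs,
\begin{equation*}
\Big\|\sum_{l=1}^ks_lv^l\Big\|\ge2^{-n}\cdot\frac12\cdot\frac{b_n\alpha}4
=\frac{2^n\alpha}8.
\end{equation*}
As $n$ is arbitrary, the signed sums of $(u^m)$ are unbounded. This is a
contradiction. $\h$

\medskip
Put $f_j(x):=\sum_{\gamma\in\Gamma_j}x_j(\gamma)$. Let $T_jx$ list the
coordinates of the blocks $x_1,\ldots,x_{j-1}$, scaled so that $\|T_j\|\le1$,
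with $T_1:=0$ as a map into $\R$. This is a frame on $X_\nu$.

\begin{Lemma}\label{flat}
Let $A\subset X_\nu\setminus\{0\}$ be nonempty and compact, and suppose
$N(A,2\ve)\le\nu(\ve)$ for all small $\ve$. Then $A$ is movable.
\end{Lemma}
{\bf Proof:} \emph{Step 1: normalization.} Let $\mu:=\min_{a\in A}\|a\|_0>0$.
If vectors $h^j$ satisfy (\ref{mov}) for the set $\{a/\|a\|_0:a\in A\}$, then
by convexity the vectors $\mu h^j$ satisfy it for $A$, with $\mu\delta$ in
place of $\delta$. The map $a\mapsto a/\|a\|_0$ is $(2/\mu)$-Lipschitz on $A$
for $\|\cdot\|_0$. Also, $\|\cdot\|_0\le\|\cdot\|$ and $8^{-n}b_n\to0$. We may
therefore assume that $\|a\|_0=1$ on $A$, and that there is $n_0\ge2$ with the
following property. For each $n\ge n_0$, some set $A_n\subset A$ of at most
$\nu_n$ points comes within $1/(2b_n)$ of every point of $A$ in the norm
$\|\cdot\|_0$. Note that $p_n(a)\ge9$ for all $n$ and all $a\in A$.

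Put $\delta:=\min_{n<n_0}1/(b_nk_n)$ and $\alpha_i:=\max_{a\in A}\|a_i\|_1$.
By compactness, $\alpha_i\to0$. Fix any $j$ such that $\alpha_i\le\delta$ for
all $i\ge j$, and set
\begin{equation*}
t_i:=0\mbox{ for }i<j,\qquad t_j:=\delta,\qquad t_i:=\alpha_i\mbox{ for }i>j.
\end{equation*}
We will construct $h\in Z$ with nonnegative coordinates and $\|h_i\|_1=t_i$
such that
\begin{equation}\label{goal}
p_n(a-h)\le p_n(a)\quad\mbox{for all }n\mbox{ and all }a\in A.
\end{equation}
This suffices. Indeed, (\ref{goal}) gives $\|a-h\|\le\|a\|$, so $h\in X_\nu$
and $\|h\|\le2\|a\|$ for any $a\in A$. The other conditions in (\ref{mov}) hold
for $h^j:=h$ by the choice of the $t_i$.

\emph{Step 2: construction of $h$.} Suppose the blocks of $h$ with indices less
than $i$ have been chosen. Then $\Phi_\sigma(h)$ is determined for
$\sigma\in W_i$. Call a word $\sigma$ \emph{stopped} if its level $n$ is at
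least $n_0$ and some $\tau\preceq\sigma$ satisfies
\begin{equation}\label{stop}
\max_{a\in A}|\Phi_\tau(a)|>3\quad\mbox{or}\quad|\Phi_\tau(h)|>1/b_n.
\end{equation}
If $\sigma\in W_i$ is not stopped, put $\theta_i(\sigma):=1$ and
$z_i(\sigma):=0$. If it is stopped and has level $n$, put
$\theta_i(\sigma):=0$, and let $z_i(\sigma)$ minimize
$|\Phi_\sigma(h)+t_iz/k_n|$ over $z\in[-1,1]$.

We check below that $\theta_i$ is admissible. Granting this, take the product
probability on $\{\pm1\}^{W_i}$ under which each $\zeta(\sigma)$ has mean
$z_i(\sigma)$. Let $h_i$ be $t_i$ times this probability, placed on the points
$(\theta_i,\zeta)$ of $\Gamma_i$. If $\sigma'$ extends $\sigma\in W_i$ by one
entry with index $i$, then
\begin{align}
R_{\sigma'}(h)&=R_\sigma(h)&&\mbox{if $\sigma$ is not stopped},\label{before}\\
|\Phi_{\sigma'}(h)|&=\max\{|\Phi_\sigma(h)|-t_i/k_n,\,0\}
&&\mbox{if $\sigma$ is stopped}.\label{after}
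\end{align}

To check admissibility, let $\sigma\in W_i$ be stopped and of level $n$, and
let $\tau$ be its shortest initial segment satisfying (\ref{stop}). Suppose the
first inequality holds. By (\ref{step}), some $a\in A_n$ has
$|\Phi_\tau(a)|>2$, and hence $|M_\tau(a)|>1$. Suppose the second inequality
holds. By (\ref{before}) at the earlier indices, $R_\tau(h)=0$, and hence
$|M_\tau(h)|>1/b_n$. Apply (\ref{doob}) to the points of $A_n$ and to
$(h_1,\ldots,h_{i-1},0,\ldots)$. The proportion of stopped words in any
similarity class of level $n$ in $W_i$ is then at most
\begin{equation*}
\frac{\nu_nb_n^2+b_n^4}{k_n}\le\frac12.
\end{equation*}
So $\theta_i$ is admissible, and the induction continues. Since $t_i\to0$, we
obtain $h\in Z$.

Fix $a\in A$. The blocks of $a-h$ with indices at least $j$ have norm at most
$2\delta\le1$, so $9\|a-h\|_0\le9\le p_n(a)$. To prove (\ref{goal}), it remains
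to show that
\begin{equation}\label{word}
w_\sigma|\Phi_\sigma(a-h)|\le p_n(a)
\end{equation}
for each word $\sigma$ of level $n$. This is clear if $\Phi_\sigma(h)=0$, so we
assume $\Phi_\sigma(h)\ne0$.

\emph{Step 3: the levels $n<n_0$.} Let $\tau\preceq\sigma$ consist of the
entries with indices less than $j$. Since $\Phi_\tau(h)=0$, we have
$\tau\ne\sigma$, and so $w_\sigma\le(1-1/(2k_n))w_\tau$. By (\ref{step}),
$|\Phi_\sigma(a-h)|\le|\Phi_\tau(a)|+4b_n\delta$. Since $p_n(a)\ge9$,
\begin{equation*}
w_\sigma|\Phi_\sigma(a-h)|\le\Big(1-\frac1{2k_n}\Big)p_n(a)+\frac4{k_n}
\le p_n(a).
\end{equation*}

\emph{Step 4: the levels $n\ge n_0$.} If $\sigma$ is not stopped, then
$|\Phi_\sigma(a-h)|\le4$, and (\ref{word}) holds. Otherwise, let $\tau$ be its
shortest initial segment satisfying (\ref{stop}). Then $|\tau|\ge1$. One step
changes the value at $a$ or at $h$ by at most $2b_n/k_n\le1/b_n$, so
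\begin{equation*}
|\Phi_\tau(a)|\le4\quad\mbox{and}\quad|\Phi_\tau(h)|\le2/b_n.
\end{equation*}
Let $L$ be the set of indices of $\sigma$ that come after $\tau$. Since
$\Phi_\sigma(h)\ne0$, formula (\ref{after}) gives
\begin{equation*}
0<|\Phi_\sigma(h)|=|\Phi_\tau(h)|-\frac1{k_n}\sum_{i\in L}t_i.
\end{equation*}
In particular, $\Phi_\tau(h)\ne0$. So the last index of $\tau$ is at least $j$,
and $t_i=\alpha_i$ for all $i\in L$. By (\ref{step}),
\begin{equation*}
|\Phi_\sigma(a)|\le4+\frac{2b_n}{k_n}\sum_{i\in L}\alpha_i
\le4+2b_n\cdot\frac2{b_n}=8.
\end{equation*}
Thus $|\Phi_\sigma(a-h)|\le8+2/b_n\le9\le p_n(a)$, which proves (\ref{word}).
$\h$

\begin{Theorem}\label{lower}
For every function $\nu:(0,1)\to[1,\infty)$, there are a separable
infinite-dimensional Banach space that does not contain $c_0$, a strictly
convex body $F_1$, and a symmetric body $F_2$ in it, such that the following
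hold for every nonempty compact set $Q$ with $N(Q,\ve)\le\nu(\ve)$ for all
small $\ve$:\\[1ex]
{\rm(i)} $F_1$ has property {\rm(N)} on $Q$. In particular, $Q$ has no
$F_1$-center unless it is a singleton.\\
{\rm(ii)} Every $F_2$-center of $Q$ is trivial.
\end{Theorem}
{\bf Proof:} Take the space $X_\nu$ of Lemma \ref{free} and the bodies given by
Lemma \ref{tilt} for its frame. A nonempty compact subset $A$ of a translate of
$Q$ satisfies $N(A,2\ve)\le N(Q,\ve)$. If $0\notin A$, it is movable by Lemma
\ref{flat}. Both conclusions now follow from Lemmas \ref{tilt} and
\ref{descent}. $\h$

\medskip
The choice $\nu(\ve)=e^{1/\ve}$ shows that the cotype assumption in Theorem
\ref{exist} cannot be weakened to the absence of $c_0$.

\begin{Corollary}
There are a separable Banach space without $c_0$ and a strictly convex body $F$
in it with the following property. Compact sets with more than one point and an
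$F$-center exist, but all of them have infinite upper box dimension.
\end{Corollary}

\section{Concluding Remarks}

For compact target sets, the smallest enclosing ball problem divides Banach
spaces into three classes. In a reflexive space, every instance is solvable for
every body. In a nonreflexive space without $c_0$, every body has a solvable
instance with more than one point, but some symmetric body has a nonempty open
set of unsolvable instances. In a space containing $c_0$, some body has no
solvable instance except singletons.

We have not determined whether positive box dimension is ever needed in a space
of finite cotype. It would be interesting to know whether, in such a space,
every body is the smallest extended ball enclosing some finite set.

\end{document}
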